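\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\Fset}{\mathbb{F}}
\newcommand{\Fpos}{\mathbb{F}^{+}}
\newcommand{\rup}{{\mathord{\uparrow}}}
\newcommand{\rdown}{{\mathord{\downarrow}}}
\newcommand{\rnear}{\mathrm{n}}
\newcommand{\emax}{e_{\max}}
\newcommand{\emin}{e_{\min}}
\newcommand{\fmax}{f_{\max}}
\newcommand{\fsucc}{\operatorname{succ}}
\newcommand{\fpred}{\operatorname{pred}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\fwd}{\operatorname{fwd}}
\newcommand{\gand}{\textsc{and}}
\newcommand{\gor}{\textsc{or}}
\newcommand{\summary}[1]{\textbf{\textup{(#1)}}}

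\title{When Uncertainty on the Rounding Mode\\
Makes Floating-Point Interval Propagation Exact}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A floating-point interval with optimal bounds may still contain values
that no execution produces. The filtering algorithms of Bagnara et al.\
let each operation be rounded in any mode from a set $S$. We ask for
which $S$ propagation returns exactly the attainable values, and answer
the question for two classes of problems over normal binary numbers.
The first consists of monotone straight-line programs that are free from
cancellation, overflow and underflow and do not amplify relative
perturbations; intermediate results may be reused. If $S$ contains rounding
toward both $+\infty$ and $-\infty$, one forward pass yields exactly the set
of values of the output, and an execution for any of them can be found in
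polynomial time. For every other nonempty $S$, deciding whether a value is
attainable is NP-complete, already in fixed formats such as binary32 and
binary64. The second class consists of acyclic systems of multiplications,
divisions and same-sign additions over intervals of normal numbers.
When the precision is part of the input, the same condition on $S$ separates
exact propagation from NP-completeness. For these classes, knowing less
about the rounding mode turns an NP-complete problem into one that
interval propagation solves without search.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

A constraint-based verifier describes the possible values of each
floating-point variable by an interval, which it narrows with filtering
algorithms. A value that is removed has been proved impossible.
A value that remains need not be possible, for three reasons:
\begin{enumerate}
\item
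a filter may return bounds that are not tight, even for a single constraint;
\item
bounds that are tight for each constraint may not be tight for their
conjunction;
\item
tight bounds may enclose \emph{holes}, that is, floating-point numbers
that no execution produces.
\end{enumerate}
Research on optimal filters addresses the first point. The second is the
dependency problem of interval analysis. The third has no counterpart for
continuous functions on a real box, and solvers deal with it by splitting
intervals and backtracking.

Bagnara, Bagnara, Biselli, Chiari and Gori \cite{BagnaraBBCG22} give
filters for the four arithmetic operations under the assumption that the
rounding mode is only known to belong to a set $S$. Each constraint may use
its own member of $S$. Their purpose is to remain sound when the program,
or a library that it calls, changes the mode. They close by naming
non-optimal filters and non-solutions inside optimal intervals as remaining
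obstacles.

Enlarging $S$ adds executions and widens intervals, so one may expect it to
make these obstacles worse. In this paper we ask the following question.
\begin{quote}
For which sets $S$ does interval propagation compute exactly the attainable
values, and how hard is attainability for the other sets?
\end{quote}

\subsection{Holes and Sets of Rounding Modes}
\label{sec:holes}

Consider the multiplication of $y$ by $7/4$ in binary32, where $y$ is
either $1$ or its successor. The two exact products are $1.75$ units in the
last place apart. Under round-to-nearest the results are $7/4$ and its
second successor, and the number between them is a hole. If the operation
may be rounded both down and up, the hole is filled.

We show that this persists through programs of any length in a large
class. Call $S$ \emph{two-sided} if it contains rounding toward $-\infty$
and rounding toward $+\infty$. Four of the fifteen nonempty sets of modes
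considered in \cite{BagnaraBBCG22} are two-sided, among them the set of all
modes. For the problems studied here, these four are easy and the other
eleven are NP-complete. In particular, allowing round-to-nearest together
with one directed mode is not enough.

\subsection{Related Work}
\label{sec:related-work}

\subsubsection{Filtering Algorithms}

Floating-point projections were developed by Michel \cite{Michel02} and by
Botella, Gotlieb and Michel \cite{BotellaGM06}, and extended to sets of
modes in \cite{BagnaraBBCG22}. Optimal bounds for one addition were obtained
by Andrlon, Schachte, S{\o}ndergaard and Stuckey \cite{AndrlonSSS19} and by
Gallois-Wong, Boldo and Cuoq \cite{GalloisWongBC20}. Andrlon
\cite{Andrlon23} solves one multiplication constraint efficiently for normal
binary factors. These optimality results concern the bounds for a single
constraint and a single rounding function. Ours concern every value in
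the interval, for whole programs and systems.

Over the reals, interval evaluation is exact for an expression in which each
variable occurs once \cite{Moore66}. The example above shows that this
fails for floating-point numbers. Theorem~\ref{thm:exact} restores it for
two-sided rounding, in the absence of cancellation, overflow and underflow.
Rounding both ways is a standard source of \emph{soundness} in abstract
interpretation \cite{Mine04}; we know of no earlier use of it to obtain
completeness.

\subsubsection{Complexity of Propagation}

Bordeaux, Katsirelos, Narodytska and Vardi \cite{BordeauxKNV11} prove that
the fixed point of bound propagation is NP-hard to compute for linear
integer constraints. Alsmann, Lange and S\"alzer \cite{AlsmannLS26} study
reachability for neural networks in finite-width arithmetic. Our
classification keeps the syntax of the instances fixed and varies only the
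set of rounding modes.

\subsubsection{Techniques}

Comparing the ratios of consecutive floating-point numbers in order to
decide whether a rounded map is onto goes back to Matula's work on base
conversion \cite{Matula68}. That rounding can make linear operations compute
nonlinear functions was exploited by Foerster \cite{Foerster17} and Murphy
\cite{Murphy23}. Our gates must in addition avoid subtraction and underflow,
and must give the same answer under any mixture of several modes.
We also use the standard two-rail encoding of Boolean variables, Freuder's
backtrack-free method for tree-shaped constraints \cite{Freuder82}, and the
encoding of satisfiability by residues due to Stockmeyer and Meyer
\cite{StockmeyerM73}.

\subsection{Contribution}
\label{sec:contribution}

Our results are for binary formats. A program is \emph{regular} if it
works on normal numbers without cancellation, overflow or underflow. It is
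\emph{unate} if it satisfies a syntactic monotonicity condition. The
\emph{sensitivity} $\kappa(w)$ is a syntactic bound on the relative
condition number of a variable $w$. Precise definitions are in
Section~\ref{sec:preliminaries}. We prove:
\begin{enumerate}
\item
an intermediate value theorem: for two-sided $S$ and a regular program, the
range of a non-constant variable $w$ skips at most
$2\lceil\kappa(w)\rceil-2$ consecutive numbers, whatever the length of the
program (Theorem~\ref{thm:ivt});
\item
if moreover the program is unate and $\kappa(w)\le 1$, direct propagation
computes the range of $w$ exactly, and test cases can be generated without
backtracking (Theorem~\ref{thm:exact});
\item
for every other nonempty $S$, attainability in the same class of programs is
NP-complete in each fixed format with $\emax\ge p\ge 8$
(Theorem~\ref{thm:hard});
\item
for two-sided $S$, the direct and inverse filters of \cite{BagnaraBBCG22}
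for addition, multiplication and division leave only supported values on
intervals of positive normal numbers (Proposition~\ref{prop:projections});
\item
acyclic systems of multiplications, divisions and same-sign additions over
intervals of normal numbers are solved in two sweeps if $S$ is two-sided,
and are otherwise NP-complete when the precision is part of the input
(Theorem~\ref{thm:acyclic}).
\end{enumerate}

\subsection{Plan of the Paper}

Section~\ref{sec:preliminaries} introduces the notation and the class of
programs. Section~\ref{sec:two-sided} treats two-sided sets of modes and
Section~\ref{sec:one-sided} the remaining ones.
Section~\ref{sec:systems} deals with inverse projections and acyclic
systems. Section~\ref{sec:conclusion} discusses the scope of the results.

\section{Preliminaries}
\label{sec:preliminaries}

We follow the notation of \cite{BagnaraBBCG22}. Let $\Fset$ be an IEEE~754
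binary format \cite{IEEE754} with precision $p\ge2$ and exponents from
$\emin=1-\emax$ to $\emax$. Its positive normal numbers form the set
\[
  \Fpos=\{\, m\,2^{e-p+1} \mid m,e\in\mathbb{Z},\
        2^{p-1}\le m<2^p,\ \emin\le e\le\emax \,\},
\]
whose least and greatest elements are $2^{\emin}$ and $\fmax$.
The neighbors of $x$ in $\Fset$ are $\fpred(x)$ and $\fsucc(x)$, with
$\fsucc(\fmax)=+\infty$. The domain of a variable $x$ is an interval
$X=[x_\ell,x_u]$ of elements of $\Fset$. An interval is \emph{normal} if it
is nonempty and contained in $\Fpos$ or in $-\Fpos$.

The rounding modes are $R=\{\rdown,0,\rup,\rnear\}$: toward $-\infty$,
toward zero, toward $+\infty$, and to nearest with ties to even. We write
$[t]_r$ for the real number $t$ rounded in mode $r$. Each map
$t\mapsto[t]_r$ is nondecreasing, and
$[t]_r\in\{[t]_\rdown,[t]_\rup\}$. For $t>0$ we have $[t]_0=[t]_\rdown$.
Finally,
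\begin{equation}
\label{eq:mirror}
  [-t]_r=-[t]_{\bar r},
\end{equation}
where the bar exchanges $\rdown$ with $\rup$ and fixes the other two modes.

\begin{definition} \summary{Sets of rounding modes.}
A nonempty set $S\subseteq R$ is \emph{two-sided} if
$\{\rdown,\rup\}\subseteq S$, and \emph{one-sided} otherwise.
For $\circ\in\{+,\cdot,/\}$ and the corresponding symbol
$\mathord{\boxcircle}\in\{\boxplus,\boxdot,\boxslash\}$, the constraint
$x=y\boxcircle_S z$ holds if $x=[y\circ z]_r$ for some $r\in S$.
Rounded square roots are defined in the same way.
\end{definition}

\begin{definition} \summary{Programs and ranges.}
A \emph{program} $P$ is a sequence of variables $v_1,\dots,v_n$. Each is
either an \emph{input}, which comes with a normal interval, or the result of
an \emph{instruction}: an addition, multiplication, division or square root
of earlier variables. An input with a one-element interval is a
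\emph{constant}. An \emph{execution} gives each input a value in its
interval and rounds each instruction in some mode of $S$, chosen separately
for each instruction. The \emph{range} $\ran(w)$ is the set of values that
the variable $w$ takes in executions.
\end{definition}

\begin{definition} \summary{Regular programs.}
A program is \emph{regular} if, in every execution, the operands of each
addition have the same sign, the operand of each square root is positive,
and the exact result of each instruction has magnitude between $2^{\emin}$
and $\fmax$.
\end{definition}

By induction, each variable of a regular program has the same sign in all
executions. Subtraction of numbers of opposite signs is covered, since it
can be written as an addition after an exact multiplication by $-1$.

\begin{definition} \summary{Sensitivity.}
For each variable $v$ that is not a constant, put $\kappa_v(v)=1$ and,
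for $w\ne v$,
\[
  \kappa_v(w)=
  \begin{cases}
    0, & \text{if $w$ is an input;}\\
    \max\{\kappa_v(y),\kappa_v(z)\}, & \text{if $w=y\boxplus z$;}\\
    \kappa_v(y)+\kappa_v(z), & \text{if $w=y\boxdot z$ or $w=y\boxslash z$;}\\
    \kappa_v(y)/2, & \text{if $w$ is the square root of $y$.}
  \end{cases}
\]
The \emph{sensitivity} $\kappa(w)$ is the maximum of $\kappa_v(w)$ over all
such $v$, or $0$ if there is none. The variable $w$ is \emph{non-expansive}
if $\kappa(w)\le1$.
\end{definition}

\begin{definition} \summary{Unate and affine programs.}
A program is \emph{unate} if its non-constant variables can be given
orientations $\sigma(v)\in\{+1,-1\}$ so that, in each instruction, a
non-constant divisor has the orientation opposite to that of the result,
and every other non-constant operand has the same orientation as the result.
A program is \emph{affine} if its instructions are additions and
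multiplications by constants.
\end{definition}

\begin{example}
\label{ex:class}
The following programs are unate and have non-expansive outputs:
\begin{itemize}
\item
every expression in which each non-constant variable is used at most once;
\item
every affine program, such as any number of multiplications of a vector
by a constant positive matrix;
\item
an entry of a product $A_1A_2\cdots A_k$, evaluated from left to right,
where all matrix entries are distinct inputs;
\item
the Euclidean norm of a vector, where the square root compensates for the
squares;
\item
any number of steps of the arithmetic-geometric mean iteration.
\end{itemize}
\end{example}

The decision problem that we classify is the following. Regularity is taken
as a promise, which the instances in our reductions satisfy.

\begin{definition} \summary{Attainability.}
An instance of $\mathrm{Att}(S)$ consists of a regular unate program, a
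non-expansive variable $w$ and a number $x\in\Fset$. The question is whether
$x\in\ran(w)$.
\end{definition}

\section{Propagation under Two-Sided Rounding}
\label{sec:two-sided}

Throughout this section $S$ is two-sided. By \eqref{eq:mirror}, the possible
magnitudes of a rounded value of $t$ are then $[\,|t|\,]_\rdown$ and
$[\,|t|\,]_\rup$, whatever the sign of $t$. Replacing the inputs of a
regular program by their magnitudes therefore replaces all its executions
by their magnitudes. In the proofs we may thus assume that all values are
positive.

\subsection{Relative Distances}

Put $\rho=1+2^{1-p}$ and, for positive reals $a$ and $b$,
\[
  d(a,b)=\bigl|\log_\rho(a/b)\bigr|.
\]
The first lemma says that the shortest double step between normal numbers is
longer than the longest single step. This is where radix~$2$ is used.

\begin{lemma}
\label{lem:steps}
Let $a\in\Fpos$. If $a\ne\fmax$, then $\fsucc(a)/a\le\rho$. In all cases,
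$\fsucc(a)/\fpred(a)>\rho$.
\end{lemma}
\begin{proof}
The second claim is trivial for $a=\fmax$. Otherwise write $a=m2^k$ with
$2^{p-1}\le m<2^p$. Then $\fsucc(a)/a=1+1/m\le\rho$. If $m=2^{p-1}$, this
ratio equals $\rho$, and the second claim follows from $0<\fpred(a)<a$.
If $m>2^{p-1}$, then $\fsucc(a)/\fpred(a)=1+2/(m-1)>1+2/2^p=\rho$.
\end{proof}

A single rounding function can move two numbers apart. With a choice of
direction, this can always be avoided.

\begin{lemma}
\label{lem:inward}
For reals $t$ and $t'$ between $2^{\emin}$ and $\fmax$ there are
$r,r'\in\{\rdown,\rup\}$ such that
$d\bigl([t]_r,[t']_{r'}\bigr)\le d(t,t')$.
\end{lemma}
\begin{proof}
Suppose that $t\le t'$. If $[t]_\rup\le t'$, then
$t\le[t]_\rup\le[t']_\rdown\le t'$. Otherwise $[t]_\rup=[t']_\rup$.
\end{proof}

\subsection{An Intermediate Value Theorem}

One cannot argue about the range of one variable at a time, because the
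operands of an instruction may be correlated. We show instead that the set
of all executions is connected.

\begin{theorem}
\label{thm:ivt}
Let $S$ be two-sided and let $w$ be a non-constant variable of a regular
program. If $a$ and $b$ are consecutive elements of $\ran(w)$, then
$d(|a|,|b|)\le\kappa(w)$, and at most $2\lceil\kappa(w)\rceil-2$ elements of
$\Fset$ lie strictly between them. In particular, the range of a
non-expansive variable is an interval.
\end{theorem}
\begin{proof}
Assume that all values are positive. Let $E_i$ be the set of restrictions of
executions to $v_1,\dots,v_i$. Call $e,e'\in E_i$ \emph{neighbors} if there
is a non-constant $v\in\{v_1,\dots,v_i\}$ such that
\begin{equation}
\label{eq:neighbors}
  d\bigl(e(u),e'(u)\bigr)\le\kappa_v(u)
  \qquad\text{for all $u\in\{v_1,\dots,v_i\}$.}
\end{equation}
We prove by induction that this graph on $E_i$ is connected. The set $E_0$
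has one element. For the step from $E_{i-1}$ to $E_i$, two facts suffice.
\begin{description}
\item[The extensions of one $e\in E_{i-1}$ are connected to each other.]
The values that they give to $v_i$ form a normal interval. It is the input
interval of $v_i$, or else it consists of the downward and upward roundings
of the exact result. If it has more than one element, then $v_i$ is not a
constant. By Lemma~\ref{lem:steps}, two extensions with adjacent values
satisfy \eqref{eq:neighbors} with $v=v_i$.

\item[Neighbors in $E_{i-1}$ have extensions that are neighbors.]
Let $e$ and $e'$ satisfy \eqref{eq:neighbors} for a variable $v$. If $v_i$
is an input, give it the same value in both. Otherwise let $t$ and $t'$ be
the exact results of its instruction under $e$ and $e'$. Then
$d(t,t')\le\kappa_v(v_i)$. For an addition, this holds because
$(y+z)/(y'+z')$ lies between $y/y'$ and $z/z'$. For the other instructions,
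it follows by taking logarithms. Lemma~\ref{lem:inward} provides roundings
of $t$ and $t'$ that preserve the inequality, so \eqref{eq:neighbors} holds
for the extensions with the same $v$.
\end{description}

Now let $a<b$ be consecutive in $\ran(w)$. Take a path in $E_n$ from an
execution with $w=a$ to one with $w=b$. Some edge of the path leads from a
value of $w$ that is at most $a$ to a value that is at least $b$. Hence
$d(a,b)\le\kappa(w)$.

If $b$ is the $j$-th successor of $a$, Lemma~\ref{lem:steps} gives
$d(a,b)>\lfloor j/2\rfloor$. Thus
$\lfloor j/2\rfloor\le\lceil\kappa(w)\rceil-1$, and so
$j-1\le2\lceil\kappa(w)\rceil-2$.
\end{proof}

The following example shows that the last claim of the theorem needs each
of its assumptions, even with $S=R$.

\begin{example}
In binary32, let $y\in[1,\rho]$, an interval with two elements.
\begin{itemize}
\item
\emph{Sensitivity.} The product $y\boxdot y$, of sensitivity $2$, is either
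$1$ or at least $1+2^{2-p}$. It misses $\rho$.
\item
\emph{Cancellation.} The sum $y\boxplus(-3/4)$ is exact, and its two values
are four units in the last place apart.
\item
\emph{Subnormal numbers.} Multiplying the two least positive subnormal
numbers by $2^p$ gives two consecutive powers of two in $\Fpos$.
\item
\emph{Radix.} In a decimal format, multiplying $1$ and its successor by $9$
gives exact results that are nine units in the last place apart.
\end{itemize}
\end{example}

\subsection{Exact Direct Propagation and Test Generation}

The \emph{forward pass} applies the direct projection of each instruction
once, in program order. For positive operands and two-sided $S$, the direct
projections of \cite{BagnaraBBCG22} return
\begin{equation}
\label{eq:direct}
  [\,y_\ell\boxplus_\rdown z_\ell,\; y_u\boxplus_\rup z_u\,],\qquad
  [\,y_\ell\boxdot_\rdown z_\ell,\; y_u\boxdot_\rup z_u\,],\qquad
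  [\,y_\ell\boxslash_\rdown z_u,\; y_u\boxslash_\rup z_\ell\,].
\end{equation}
For a square root we round $\sqrt{y_\ell}$ down and $\sqrt{y_u}$ up.
Let $\fwd(P,w)$ be the interval that the pass computes for $w$. By
monotonicity it contains $\ran(w)$. We write $P[v:=a]$ for the program in
which $v$ has been replaced by the constant $a$.

\begin{algorithm}[ht]
\caption{Test generation under two-sided rounding.}
\label{alg:test}
\begin{algorithmic}[1]
\REQUIRE $S$ is two-sided, $P$ is regular and unate, $w$ is non-expansive,
and $x\in\fwd(P,w)$.
\ENSURE $(a_1,\dots,a_n)$ is an execution of the given program in which $w=x$.
\FOR{$i:=1$ \TO $n$}
\STATE find by bisection $a_i\in\fwd(P,v_i)$ such that
       $x\in\fwd\bigl(P[v_i:=a_i],w\bigr)$;
\STATE $P:=P[v_i:=a_i]$;
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:exact}
Let $S$ be two-sided, let $P$ be a regular unate program with $n$ variables,
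and let $w$ be non-expansive. Then $\ran(w)=\fwd(P,w)$, so that
$\mathrm{Att}(S)$ is decided with $O(n)$ floating-point operations.
Algorithm~\ref{alg:test} is correct and uses $O(n^2\log|\Fset|)$ such
operations.
\end{theorem}
\begin{proof}
Assume that all values are positive. Let $e^+$ give each variable of
orientation $+1$ the upper bound computed by the forward pass, and each
variable of orientation $-1$ the lower bound. Let $e^-$ make the opposite
choices. Both give the constants their values. By induction along the
program, $e^+$ and $e^-$ are executions. For instance, if $v=y\boxslash z$
and $\sigma(v)=+1$, then \eqref{eq:direct} gives
$e^+(v)=y_u\boxslash_\rup z_\ell=e^+(y)\boxslash_\rup e^+(z)$.
The other cases are read off \eqref{eq:direct} in the same way.
Hence both bounds of $\fwd(P,w)$ are attained, and by
Theorem~\ref{thm:ivt} so is every value between them.

Consider iteration $i$ of the algorithm. The variables before $v_i$ are now
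constants, so $\fwd(P,v_i)$ is exactly the set of values that $v_i$ can
take. For each such value $a$, the program $P[v_i:=a]$ is regular and unate,
$w$ is non-expansive in it, and its executions are those of $P$ with
$v_i=a$. By the first part, $x\in\fwd(P[v_i:=a],w)$ if and only if $P$ has
an execution with $v_i=a$ and $w=x$. A suitable $a_i$ therefore exists, and
the precondition holds again for the next iteration.

It remains to justify the bisection, for non-constant $v_i$ and $w$.
Order the values of each variable increasingly or decreasingly, according
to its orientation. With its mode fixed, each instruction is then monotone
in its operands. Consequently both bounds of $\fwd(P[v_i:=a],w)$ are
nondecreasing in $a$ if $\sigma(v_i)=\sigma(w)$, and both are nonincreasing
otherwise. An unsuccessful trial thus shows on which side of $a$ the
suitable values lie. Each iteration takes $O(\log|\Fset|)$ forward passes.
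\end{proof}

The rounding modes of the generated test are recovered by comparing each
$a_i$ with the exact result of its instruction.

\section{Attainability under One-Sided Rounding}
\label{sec:one-sided}

In this section the format is fixed and satisfies $\emax\ge p\ge8$. This
includes binary16, binary32, binary64, binary128 and bfloat16.

We build Boolean gates out of additions and multiplications by positive
constants. The gates must work under every mixture of the modes $\rdown$,
$0$ and $\rnear$, so we only let them round numbers on which these modes
agree.

\subsection{Boolean Gates}

Put $H=2^{p-1}$, a multiple of $128$. The elements of $\Fset$ between $H$
and $2H$ are the integers. Call a real number $t$ between $H$ and $2H-1$
\emph{safe} if its fractional part is less than $1/2$, or is equal to $1/2$
and $\lfloor t\rfloor$ is even. A safe number is rounded to
$\lfloor t\rfloor$ in each of the modes $\rdown$, $0$ and $\rnear$.

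We abbreviate $(Y\boxplus Z)\boxdot\frac12$ by $Y\diamond Z$. If
$2H\le Y+Z\le4H-2$, the halving is exact and $Y\diamond Z=[(Y+Z)/2]_r$,
where $r$ is the mode of the addition. We treat $\diamond$ as one operation
whose exact result is $(Y+Z)/2$.

A bit $a$ is represented by $H+a$. Conjunction is simply
$\gand(A,B)=A\diamond B$. Disjunction is harder, because the midpoint of two
adjacent numbers is never rounded up by $\rdown$. Figure~\ref{fig:or}
defines it in three stages. The rows $t_1$ to $t_5$ triple the distance
between the two values of $B$. The operation $U$ then uses two ties to merge
two of the four input combinations. Finally, averaging $U(A,B)$ with
$U(B,A)$ uses two more ties to merge three of them.

\begin{figure}[ht]
\[
\renewcommand{\arraystretch}{1.2}
\begin{array}{l|c|cccc|c}
\text{operation} & \text{base} & (0,0) & (1,0) & (0,1) & (1,1)
  & \text{bound}\\ \hline
t_1=B\boxplus3            & H      & 3   & 3   & 4 & 4    & 11\\
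t_2=t_1\boxdot\frac32     & 3H/2   & 4.5 & 4.5 & 6 & 6    & 17\\
t_3=t_2\boxplus2          & 3H/2   & 6   & 6   & 8 & 8    & 19\\
t_4=t_3\boxdot\frac34     & 9H/8   & 4.5 & 4.5 & 6 & 6    & 15\\
t_5=t_4\boxdot\frac32     & 27H/16 & 6   & 6   & 9 & 9    & 23\\
t_6=A\boxplus3            & H      & 3   & 4   & 3 & 4    & 11\\
U(A,B)=t_5\diamond t_6    & G      & 4.5 & 5   & 6 & 6.5  & 17\\ \hline
U(B,A)                    & G      & 4.5 & 6   & 5 & 6.5  & 17\\
t_7=U(A,B)\boxplus1       & G      & 5   & 6   & 7 & 7    & 18\\
t_8=t_7\diamond U(B,A)    & G      & 4.5 & 6   & 6 & 6.5  & 18\\
\gor(A,B)=t_8\diamond(2H-G-4) & H  & 0   & 1   & 1 & 1    & 7
\end{array}
\]
\caption{The disjunction gate, with $G=43H/32$. The four middle columns give
the exact result minus the base, for $A=H+a$, $B=H+b$ and the indicated
$(a,b)$, when the preceding rows are rounded down. The last column gives the
rounded result minus the base, for $A=B=H+8$, when all rows are rounded up.}
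\label{fig:or}
\end{figure}

\begin{lemma}
\label{lem:gates}
\leavevmode
\begin{enumerate}
\item
Let $A=H+a$ and $B=H+b$ with $a,b\in\{0,1\}$. Under any choice of modes from
$\{\rdown,0,\rnear\}$,
\[
  \gand(A,B)=H+(a\wedge b),\qquad
  \gor(A,B)=H+(a\vee b),\qquad
  U(A,B)=G+4+\min\{a+2b,\,2\}.
\]
\item
Let $A,B\in[H,H+8]$. Under any choice of modes from $R$, the values of
$\gand(A,B)$ and $\gor(A,B)$ lie in $[H,H+8]$, and the exact result of every
instruction in these gates and in $U$ lies between $H$ and $4H-2$.
\end{enumerate}
\end{lemma}
\begin{proof}
The exact result of $A\diamond B$ is $H$, $H+1/2$ or $H+1$. These numbers
are safe, and their floors give the conjunction.

Since $128$ divides $H$, every base in Figure~\ref{fig:or} is an even
integer. The constant $2H-G-4=21H/32-4$ is a positive integer below $2^p$,
so it belongs to $\Fpos$. Each entry of the four middle columns follows from
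the floors of the entries for its operands. The only entries that are not
integers are $4.5$ and $6.5$, so all exact results are safe. This proves
part~1.

For part~2, all the operations are nondecreasing in their operands. Every
value is thus at least the one obtained from $A=B=H$ by always rounding
down, and at most the one obtained from $A=B=H+8$ by always rounding up.
For $\gand$ these are $H$ and $H+8$. For $\gor$ and $U$ they are given by
the column $(0,0)$ and the last column. The largest of the listed values is
$27H/16+23$, which is less than $2H-1$ because $H\ge128$. The bounds on the
exact results, including the sums inside $\diamond$, follow.
\end{proof}

\subsection{NP-Completeness}

\begin{theorem}
\label{thm:hard}
Let $S$ be one-sided and fix a format with $\emax\ge p\ge8$. Then
$\mathrm{Att}(S)$ is NP-complete. This holds even for affine programs whose
inputs have at most two values and whose multipliers are $1/2$, $3/4$ and
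$3/2$.
\end{theorem}
\begin{proof}
An execution is a certificate, so the problem is in NP. For hardness,
suppose first that $\rup\notin S$.

Let $\varphi$ be a CNF formula in the Boolean variables
$\xi_1,\dots,\xi_k$. Take $2k$ inputs with interval $[H,H+1]$, representing
bits $a_1,a'_1,\dots,a_k,a'_k$. Using $\gand$ and $\gor$, compute the
representations of two further bits:
\begin{itemize}
\item
$s$, the value of $\varphi$ when each literal $\xi_i$ is replaced by $a_i$
and each literal $\neg\xi_i$ by $a'_i$;
\item
$o=(a_1\wedge a'_1)\vee\dots\vee(a_k\wedge a'_k)$.
\end{itemize}
The output is $w=U(H+s,H+o)$. The program has size linear in that of
$\varphi$. It is affine, so it is unate and $w$ is non-expansive. By part~2
of Lemma~\ref{lem:gates}, it is regular for every set of modes.

By part~1, $w=G+5$ holds exactly when $s=1$ and $o=0$. A satisfying
assignment of $\varphi$ gives such inputs, with $a_i=\xi_i$ and
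$a'_i=1-\xi_i$. Conversely, suppose that $s=1$ and $o=0$. Then
$a'_i\le1-a_i$ for all $i$. Since $s$ is monotone in the inputs, the
assignment $\xi_i=a_i$ satisfies $\varphi$. Hence $G+5\in\ran(w)$ if and
only if $\varphi$ is satisfiable.

If $\rup\in S$, then $\rdown\notin S$. Negate the target value and all the
inputs other than the multipliers. By \eqref{eq:mirror}, the executions of
the new program are the negated executions of the old one under
$\{\,\bar r\mid r\in S\,\}$, a set that does not contain $\rup$.
\end{proof}

When $\varphi$ has at least one clause and $\rup\notin S$, the inputs that
are all zero and all one give $w=G+4$ and $w=G+6$, and no execution leaves
these bounds. The optimal interval is therefore known and has three
elements. All the difficulty lies in deciding whether its middle element is
a hole.

\subsection{Two Further Hard Cases}

The same gates show that two features of Theorem~\ref{thm:exact} cannot be
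given up: the separate choice of a mode at each instruction, and unateness.

\begin{corollary}
\label{cor:further}
Let $S$ be two-sided and fix a format with $\emax\ge p\ge8$. Deciding
whether $x\in\ran(w)$, for a non-expansive variable $w$ of a regular
program, is NP-complete in each of the following cases:
\begin{enumerate}
\item
the program is affine, but an execution must use the same member of $S$ for
all instructions;
\item
the modes are chosen separately, but the program need not be unate.
\end{enumerate}
\end{corollary}
\begin{proof}
Both problems are in NP. For case~1, modify the program of
Theorem~\ref{thm:hard} by adding $g=H\boxplus\frac14$ and replacing $H+o$
with $\gor(H+o,g)$. In the modes $\rdown$, $0$ and $\rnear$ we have $g=H$,
and the output is unchanged. In mode $\rup$ we have $g=H+1$. By
monotonicity, the output is then at least the value obtained by setting
$g=H+1$ and rounding everything else down, which is $G+6$. So $G+5$ is again
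attained exactly when $\varphi$ is satisfiable.

For case~2, take one input $A_i\in[H,H+1]$ for each $\xi_i$. The operations
in $(H+1)\boxslash(A_i\boxdot H^{-1})$ are exact and exchange $H$ with
$H+1$, so they compute the negation of the bit. Let $w$ be the output of a
circuit of $\gand$ and $\gor$ gates that computes $\neg\varphi$ from the
literals. The program is regular by Lemma~\ref{lem:gates}. The variable $w$
is non-expansive, since every multiplication and division has a constant
operand. For fixed inputs, the least value of $w$ is obtained by always
rounding down, and it represents $\neg\varphi$. Thus $H\in\ran(w)$ if and
only if $\varphi$ is satisfiable.
\end{proof}

In case~2 the range is still an interval, by Theorem~\ref{thm:ivt}. What is
hard is to find its lower bound.

\section{Propagation for Systems of Constraints}
\label{sec:systems}

We now let results as well as operands be restricted to intervals, and let
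one variable be the result of several constraints. Inverse projections are
then needed.

\subsection{Inverse Projections}

Consider $x=y\boxcircle_S z$ with intervals $X$, $Y$ and $Z$. A value of one
of the variables is \emph{supported} if it occurs in a solution in
$X\times Y\times Z$.

\begin{proposition}
\label{prop:projections}
Let $S$ be two-sided and let $X,Y,Z\subseteq\Fpos$ be normal intervals. Put
$L=\fpred(x_\ell)$ and $K=\fsucc(x_u)$. The supported values of $x$ are the
elements of $X$ in the interval \eqref{eq:direct}. The supported values of
the operands are the elements of their intervals that satisfy
\[
\begin{array}{lll}
  L-z_u<y<K-z_\ell, & L-y_u<z<K-y_\ell, & \text{for $\boxplus$;}\\[2pt]
  L/z_u<y<K/z_\ell, & L/y_u<z<K/y_\ell, & \text{for $\boxdot$;}\\[2pt]
  Lz_\ell<y<Kz_u,   & y_\ell/K<z<y_u/L, & \text{for $\boxslash$.}
\end{array}
\]
In particular, the supported values of each variable form an interval.
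\end{proposition}
\begin{proof}
A real number can be rounded to $x\in\Fpos$ if and only if it lies strictly
between $\fpred(x)$ and $\fsucc(x)$. It can therefore be rounded into $X$ if
and only if it lies strictly between $L$ and $K$.

Let $t_{\min}$ and $t_{\max}$ be the extreme values of $y\circ z$ on
$Y\times Z$. We claim that the constraint has a solution if and only if
\begin{equation}
\label{eq:criterion}
  t_{\min}<K \quad\text{and}\quad t_{\max}>L.
\end{equation}
Necessity is clear. For sufficiency, walk in $Y\times Z$ from a point where
$t_{\min}$ is attained to one where $t_{\max}$ is attained, replacing one
operand by an adjacent number at each step. By Lemma~\ref{lem:steps}, a step
changes $y\circ z$ by a factor of at most $\rho$. Consider the first point
of the walk whose value exceeds $L$. If it is the starting point, its value
is less than $K$ by \eqref{eq:criterion}. Otherwise its value is at most
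$\rho L$, and $\rho L<\fsucc(x_\ell)\le K$ by Lemma~\ref{lem:steps}.
This proves the claim.

Now apply the claim with one of the three intervals reduced to a single
value. For $y$ and $z$, condition \eqref{eq:criterion} becomes the stated
inequalities. For $x$, it becomes
$[t_{\min}]_\rdown\le x\le[t_{\max}]_\rup$.
\end{proof}

These are the bounds that the filters of \cite{BagnaraBBCG22} compute on
such intervals. For two-sided $S$ their selectors always return a directed
mode, and the entries $a_3$, $a_8$, $a_3^+$ and $a_8^+$ of their tables give
the least and greatest floating-point numbers that satisfy the strict
inequalities above. For example, their lower bound for a factor is
$\fsucc\bigl(\fpred(x_\ell)\boxslash_\rdown z_u\bigr)$. So these inverse
filters, for which only correctness is claimed in \cite{BagnaraBBCG22}, are
optimal in this case and leave no holes.

\subsection{Acyclic Systems}

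\begin{definition} \summary{Acyclic systems.}
A \emph{system} consists of variables with normal intervals and of
constraints $x=y\boxcircle_S z$, each on three distinct variables, such that
the operands of every addition have the same sign. It is \emph{acyclic} if
the bipartite graph joining each constraint to its variables is a forest.
\end{definition}

In a fixed format, an acyclic system can be solved in linear time by listing
the values of each variable, with a constant that is exponential in the
precision. We therefore let the format be part of the input, with numbers
given by their bit strings.

\begin{theorem}
\label{thm:acyclic}
If $S$ is two-sided, three projections per constraint either show that an
acyclic system has no solution or reduce the interval of each variable to
exactly the set of its values in solutions. If $S$ is one-sided and the
format is part of the input, satisfiability of acyclic systems is
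NP-complete, even if all constraints are divisions by constants.
\end{theorem}

The hardness proof uses the holes left by one division to remove one residue
class from an exponentially long interval.

\begin{lemma}
\label{lem:residue}
Let $S\subseteq\{\rdown,0,\rnear\}$ be nonempty. Let $b\ge5$, $s$ and
$N\ge1$ be integers with $\gcd(b,6)=1$, and let $Q\ge32b$ be a power of two.
Take a format with $\emax=p$ and $2^p\ge(N+2)Q^2$, and put $H=2^{p-1}$ and
$M=2^p-2^p/Q$. One can compute in polynomial time a constant $c\in\Fpos$
such that, for all integers $0\le j<N$,
\[
  \bigl(\exists y\in[H,2H-1]:\ M+j=y\boxslash_S c\bigr)
  \iff j\not\equiv s\pmod b.
\]
\end{lemma}
\begin{proof}
The integer $x=M+j$ satisfies $H<x<2H-1$. The reals that can be rounded to
$x$ form an interval with endpoints $x-\omega$ and $x-\omega+\lambda$, where
\[
  (\omega,\lambda)=
  \begin{cases}
    (0,1), & \text{if $\rnear\notin S$;}\\
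    (1/2,1), & \text{if $S=\{\rnear\}$;}\\
    (1/2,3/2), & \text{otherwise.}
  \end{cases}
\]
It will not matter whether the endpoints are included.

Let $a$ be the largest integer with $\lambda a<b$, and put
$\delta=b-\lambda a$. Since $3$ does not divide $b$, we have
$\delta\in\{1/2,1\}$. The number $\gcd(a,b)$ is odd and divides
$2\delta=2b-2\lambda a$, so it is $1$. Also $8/15\le a/b\le1-1/b$.

Choose an integer $C$ with $|C-2^pa/b|\le Q$ such that, modulo $1$, the
number $-C/Q$ is within $1/Q$ of
\[
  \theta=\frac{a(\omega-s)+1/4}{b}.
\]
This is possible because the first condition allows every residue of $C$
modulo $Q$. Put $c=C/2^p$. We have $|c-a/b|\le Q/2^p\le1/Q\le1/160$.
Hence $0.52<c<1$, and $c\in\Fpos$.

The admissible dividends for $x$ form the real interval $I$ with endpoints
$c(x-\omega)$ and $c(x-\omega+\lambda)$. Since
$x-\omega\ge2^p(1-2/Q)$ and $x-\omega+\lambda\le2H-1$, this interval lies
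between $H$ and $2H-1$. So $y$ exists if and only if $I$ contains an
integer.

We have $cM=C-C/Q$. Therefore, up to a common integer translation, the
endpoints of $I$ differ from $\theta+(j-\omega)a/b$ and
$\theta+(j-\omega+\lambda)a/b$ by at most
\[
  \frac1Q+\frac{(N+1)Q}{2^p}\le\frac2Q<\frac1{4b}.
\]
Let $k\in\{0,\dots,b-1\}$ be the residue of $a(j-s)$ modulo $b$. After a
further integer translation, the two reference points are
\[
  \frac{k+1/4}{b}
  \qquad\text{and}\qquad
  1+\frac{k+1/4-\delta}{b}.
\]
If $k=0$, both endpoints of the translated interval lie strictly between $0$
and $1$. If $k\ge1$, the lower one is less than $1$ and the upper one is
greater than $1$. Since $\gcd(a,b)=1$, we have $k=0$ exactly when
$j\equiv s\pmod b$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:acyclic}]
Let $S$ be two-sided. If the sign of some result is incompatible with the
signs of its operands, there is no solution. Otherwise pass to magnitudes,
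as in Section~\ref{sec:two-sided}, and root each tree at a variable.
Whenever an interval becomes empty, stop and report that there is no
solution.

First visit the constraints from the leaves to the root, projecting each
over its parent variable. Subtrees below different children share no
variables. By Proposition~\ref{prop:projections} and induction, each
variable is left with exactly the values that extend to a solution of the
subtree below it, and these form an interval. In particular, the intervals
of the roots are exact. Then visit the constraints from the root to the
leaves, projecting each over its two child variables. A remaining value of
a child is supported by a value of the parent that occurs in a global
solution, and by a value of the other child that extends downward. In that
global solution, replace the values in the two subtrees by these extensions.
The result is again a solution. All intervals are thus exact at the end.

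Let $S$ be one-sided. A solution is a certificate of polynomial size, so the
problem is in NP. By \eqref{eq:mirror}, negating the dividends and the
results if necessary, we may assume that $\rup\notin S$.

Take a 3-CNF formula in $\xi_1,\dots,\xi_k$, with three distinct variables
in each clause. Let $q_1,\dots,q_k$ be the first $k$ primes greater than
$3$, and let $N$ be their product. As in \cite{StockmeyerM73}, an integer
$0\le j<N$ encodes the assignment $\xi_i=j\bmod q_i$ if it avoids the
residues $2,\dots,q_i-1$ modulo each $q_i$. By the Chinese remainder
theorem, every assignment is encoded, and an encoding falsifies a given
clause exactly when it lies in one particular residue class modulo the
product of the three primes of the clause. The formula is therefore
satisfiable if and only if some $0\le j<N$ satisfies polynomially many
conditions $j\not\equiv s_h\pmod{b_h}$, with $b_h\ge5$ and
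$\gcd(b_h,6)=1$.

Take the least $Q$ and then the least $p$ allowed by
Lemma~\ref{lem:residue} for all the moduli. The precision $p$ is polynomial
in the size of the formula. Use one variable $x\in[M,M+N-1]$ and, for each
$h$, the constraint $x=y_h\boxslash_S c_h$, with a new variable
$y_h\in[H,2H-1]$ and the constant $c_h$ of the lemma. The constraints share
only $x$, so the system is acyclic. It has a solution if and only if the
formula is satisfiable.
\end{proof}

This also limits what optimal filters can achieve. At a nonempty common
fixed point of optimal filters for the last system, $x_\ell$ is supported in
every constraint and hence extends to a solution. For one-sided $S$, it is
therefore NP-hard to decide whether the greatest such fixed point is empty.

\section{Discussion and Conclusion}
\label{sec:conclusion}

The sets of rounding modes of \cite{BagnaraBBCG22} determine both the
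precision and the cost of the analysis. For the two classes studied here,
the dividing line is whether $S$ contains both $\rdown$ and $\rup$. If it
does, propagation is a decision procedure and no splitting of intervals is
needed. If it does not, no polynomial-time method is complete unless
$\mathrm{P}=\mathrm{NP}$. Stochastic rounding \cite{CrociFHMM22} gives both
roundings of each inexact result a positive probability. Its executions of
positive probability are those of $S=\{\rdown,\rup\}$, so
Theorems~\ref{thm:ivt} and~\ref{thm:exact} also describe the support of its
output distribution.

The results have limits. They exclude cancellation and subnormal numbers.
For programs that reuse intermediate results, they describe the range of one
variable and not the joint range of several. A test produced by
Algorithm~\ref{alg:test} consists of inputs and of a mode for each
instruction, and it need not be reproducible under round-to-nearest alone.

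That last point leads to the question we find most natural to ask next.
Real programs change the rounding mode rarely. With no changes,
attainability is NP-complete by Corollary~\ref{cor:further}. With a change
allowed at every instruction, it takes a linear number of operations by
Theorem~\ref{thm:exact}. We do not know how many changes are needed to pass
from one case to the other. We have also left open the classification for
decimal formats, where two-sided rounding no longer fills all holes.

\end{document}
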